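# SHARP SEQUENCE LENGTH FOR EXPONENTIALLY CONSISTENT RECOVERY OF KOLMOGOROV–SMIRNOV SEPARATED CLUSTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how short data sequences can be if the clusters behind them are to be recovered. Each of $M$ sequences holds $n$ samples from one of $K$ *unknown* continuous distributions, whose pairwise Kolmogorov–Smirnov distances exceed $D$. Labeling a sequence requires order $D^{-2}$ samples. It is shown that order $D^{-1}\sqrt{\log(1/D)}$ samples per sequence suffice to recover $K$, the distributions and their proportions, however large $K$ is, with error probability decaying exponentially in $M$. This order is sharp, including the logarithm. Above the threshold, matching bounds on the logarithm of the optimal error exponent give the trade-off between the number of sequences and their length.

***Index Terms***— Kolmogorov–Smirnov distance, number of clusters, exponential consistency, identifiability, nonparametric mixtures.

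## 1. INTRODUCTION

Clustering a collection of data sequences involves finding the clusters and deciding which sequence belongs to which. This paper considers the first task, assuming only that the generating distributions are continuous and more than $D$ apart in Kolmogorov–Smirnov (KS) distance.

Under this assumption, Wang et al. [1] solved both tasks by a K-means algorithm whose error bound is polynomial in $M$ times $\exp(-nD^2/8)$. Composite clusters and linkage algorithms were treated in [2, 3]. These methods count clusters by labeling sequences, which cannot work when $n=o(D^{-2})$. Indeed, two distributions can satisfy the separation assumption while their $n$-fold products are within total variation $O(D\sqrt n)$.

Short sequences have been studied through mixture identifiability. Without separation, length $2K-1$ is sufficient and, in the worst case, necessary [4–6]. Shorter lengths suffice under linear independence assumptions [6–8], which KS separation does not imply. For coin flips, the distribution of the biases can be learned to Wasserstein accuracy $1/n$ from very many sequences, and to accuracy $1/\sqrt{n\log M}$ for a range of larger $n$ [9, 10]. This one-parameter result is the closest precedent for the trade-off below. To our knowledge, no length of order $o(D^{-2})$ was known to suffice for arbitrarily many KS separated distributions.

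The contribution is a characterization of both the necessary length and the necessary number of sequences. Suppose that every cluster has proportion at least $\alpha$, and put

$$N=\frac1D\sqrt{\log\Big(2+\min\Big\{\frac1D,\ \log\frac1\alpha\Big\}\Big)},\qquad H=\log\frac1\alpha+\frac{N^2}{n}. \tag{1}$$

For small $D$ and $\alpha\le\exp(-\log^2(1/D))$, the following holds with absolute constants.

- If $n\le cN$, no number of sequences determines $K$.
- If $n\ge CN$, the optimal error exponent in $M$ is $e^{-\Theta(H)}$, and $e^{\Theta(H)}$ sequences are necessary and sufficient.

For balanced clusters, the threshold thus grows like $D^{-1}\sqrt{\log\log K}$ and stops growing at $D^{-1}\sqrt{\log(1/D)}$. The achievability theorem also covers larger $\alpha$, and it recovers the distributions and proportions. These are statistical limits: the constants are large, and no computational efficiency is claimed.

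Several tools are borrowed. Localized band-limited functions are used to invert Vandermonde matrices in [11], and the multiscale counting follows the entropy estimates of [12]. Passing from linear independence to identifiability follows [6, 7], and finite differences are a standard way to match moments. The new ingredients are a weighted packing bound for KS separated families, a low-variance score whose scales combine in quadrature, and a quadratic family of densities showing that the resulting square root is necessary.

## 2. SYSTEM MODEL

### 2.1. Clustering Problem

Fix $D,\alpha\in(0,1/2]$. A *model* in $\mathcal M(D,\alpha)$ consists of an integer $K\ge1$, proportions $\pi_1,\dots,\pi_K\ge\alpha$ summing to one, and distributions $p_1,\dots,p_K$ on $\mathbb R$ with continuous c.d.f.s $F_k$, such that

$$d_{KS}(p_k,p_l)=\sup_x|F_k(x)-F_l(x)|>D\qquad(k\ne l).$$

The sequences $\mathbf x_1,\dots,\mathbf x_M$ are i.i.d. with law $\sum_k\pi_kp_k^{\otimes n}$. This is the setting of [1] with random labels. An algorithm knows only $D$ and $\alpha$.

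Let $P_e$ be the supremum of $\mathbb P(\hat K\ne K)$ over $\mathcal M(D,\alpha)$. The optimal error exponent is

$$E^*=\sup_{\text{algorithms}}\ \liminf_{M\to\infty}-\frac1M\log P_e .$$

Let $M^*$ be the least $M$ for which $P_e\le1/4$ is achievable. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

### 2.2. Preliminaries of KS Distance

Let $m=2^L$ be the smallest power of two with $m\ge30/D$, and let $J=\min\{L,\lceil\log_2(2+\log(1/\alpha))\rceil\}$. Then $m\sqrt{J+1}\le CN$, and $K\le\exp(2^j)$ whenever $J<j\le L$.

On $\mathbb C^m$ use the bilinear form $\langle v,w\rangle=m^{-1}\sum_iv_iw_i$ and the norm $\|w\|^2=\langle\bar w,w\rangle$. Products and roots of vectors are entrywise. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the usual operator and Frobenius norms.

Let $\mathcal H_0,\dots,\mathcal H_L$ be the levels of the orthonormal Haar basis. Thus $\mathcal H_0=\{\mathbf 1\}$, and for $\ell\ge1$ each of the $2^{\ell-1}$ vectors in $\mathcal H_\ell$ equals $\pm2^{(\ell-1)/2}$ on the two halves of a dyadic block and zero elsewhere. Let $P_\ell$ be the orthogonal projection onto the span of $\mathcal H_\ell$, and put $(Sw)_i=m^{-1}\sum_{i'\le i}w_{i'}$. The vectors $Sh$, $h\in\mathcal H_\ell$, have disjoint supports and are bounded by $2^{-\ell/2}$. Hence

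$$\|Sw\|_\infty\le\sum_\ell2^{-\ell/2}\max_{h\in\mathcal H_\ell}|\langle w,h\rangle|. \tag{2}$$

For $0\le j\le L$ define

$$\theta_j=\frac{2^j}m,\qquad A_j=\theta_j^{3/4}I+1_{\{j\le J\}}\sum_\ell2^{-3|\ell-j|/4}P_\ell,\qquad Q_j(w)=\langle w,A_jw\rangle .$$

Put $\gamma_j=1$ for $j\le J$ and $\gamma_j=\theta_j^{1/4}$ otherwise. Summing geometric series gives

$$\sum_j\gamma_j\le C(J+1),\qquad\sum_jA_j/\gamma_j\preceq CI,\qquad\|A_j\|_F\le C\gamma_j2^{j/2}. \tag{3}$$

By the Cauchy–Schwarz inequality,

$$\sum_j\langle\bar w,A_jw\rangle^{1/2}\le C\sqrt{J+1}\,\|w\|. \tag{4}$$

This is the source of the square root in (1).

Let $\mathcal E_j=\{w\in\mathbb R^m:Q_j(w)\le\theta_j^2\}$. Every $w\in\mathcal E_j$ satisfies

$$m\|w\|^2\le2^j\theta_j^{1/4},\qquad\text{and, if }j\le J,\quad\|P_\ell w\|^2\le2^{3|\ell-j|/4}\theta_j^2. \tag{5}$$

For weights $\lambda_i>0$, summing $\exp(-\sum_i\lambda_i|v_i|)$ over integer vectors shows that

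$$\#\Big\{v\text{ integer}:\sum_i\lambda_i|v_i|\le y\Big\}\le e^y\prod_i\coth(\lambda_i/2). \tag{6}$$

**Lemma 2.1.** *At most $\exp(C2^j)$ vectors $v\in\mathbb Z^m$ satisfy $\sum_i|v_i|\le20\cdot2^j\theta_j^{1/4}$. Consequently, for each $z\in[0,\infty)^m$, at most $\exp(C2^j)$ vectors $\sigma\in\{\pm1\}^m$ satisfy $\sigma z-\mathbf 1\in\mathcal E_j$.*

*Proof.* Apply (6) with all weights equal to $\lambda=\theta_j^{-1/4}\ge1$, noting that $m\log\coth(\lambda/2)\le Cme^{-\lambda}\le C2^j$. For the second claim, each negative sign contributes at least one to $m\|\sigma z-\mathbf 1\|^2$. By (5), the first claim applies to the indicator vector of the negative signs. □

For each cluster $k$, choose quantiles $b^k=(b^k_1,\dots,b^k_{m-1})$ with $F_k(b^k_i)=i/m$, and set $b^k_0=-\infty$, $b^k_m=\infty$. Fix a cluster $l$ and define

$$u_i^k=F_l(b_i^k),\qquad q_i^k=u_i^k-u_{i-1}^k,\qquad V_k=\prod_{i=1}^m(mq_i^k),\qquad w^{k,\sigma}=\sigma\sqrt{mq^k}-\mathbf 1 .$$

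Arbitrarily many clusters may have nearly the same $q^k$, because they can differ where $p_l$ has little mass. The weights $V_k$ compensate for this.

**Lemma 2.2.** *For every model and every $l$:*

*(a) $\sum_kV_k\le e^m$.*

*(b) $w^{k,\sigma}\in\mathcal E_0$ only if $k=l$ and $\sigma=\mathbf 1$.*

*(c) For $0\le j\le L$, the sum of $V_k$ over all pairs $(k,\sigma)$ with $w^{k,\sigma}\in\mathcal E_j$ is at most $\exp(C2^j)$.*

*Proof.* (a) Consider the open boxes $\mathcal R_k=\prod_{i=1}^m(u^k_{i-1},u^k_i)$. Suppose $v\in\mathcal R_k\cap\mathcal R_{k'}$, and choose $x_i$ with $F_l(x_i)=v_i$. Both $F_k(x_i)$ and $F_{k'}(x_i)$ lie in $[(i-1)/m,i/m]$. Monotonicity gives $d_{KS}(p_k,p_{k'})\le2/m$, so $k=k'$. The boxes are therefore disjoint. They have volumes $V_k/m^m$ and lie in $\{0<v_1<\dots<v_m<1\}$, so $\sum_kV_k\le m^m/m!\le e^m$.

(b) For $w=w^{k,\sigma}$ we have $mq^k=(\mathbf 1+w)^2$, and hence

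$$u^k_i=i/m+2(Sw)_i+(S(w^2))_i. \tag{7}$$

If $w\in\mathcal E_0$, then (5) gives $m\|w\|^2<1$, which forces $\sigma=\mathbf 1$. Also, (2) and (5) give $\|Sw\|_\infty\le m^{-1}\sum_\ell2^{-\ell/8}\le13/m$. Thus $|u_i^k-i/m|\le27/m$ for all $i$. It follows that $d_{KS}(p_k,p_l)\le28/m<D$, so $k=l$.

(c) If $j>J$, use Lemma 2.1 together with $K\le\exp(2^j)$ and $V_k\le1$, the latter by the arithmetic–geometric mean inequality.

Now let $j\le J$. Put $\epsilon_\ell=c_02^{\ell/2-|\ell-j|/16}/m$ for a small absolute constant $c_0$. Give each pair with $w=w^{k,\sigma}\in\mathcal E_j$ a code consisting of:

1. the numbers $\langle w,h\rangle/\epsilon_\ell$, for all $\ell$ and $h\in\mathcal H_\ell$, rounded toward zero to integers $v_h$;
2. the increments of the nondecreasing sequence $\lfloor20m(S(w^2))_i\rfloor$, $0\le i\le m$;
3. the vector $\sigma$ and the set $Z=\{i:mq_i^k<1/4\}$.

Since $|w_i|>1/2$ on $Z$, we have $|Z|\le4m\|w\|^2$. By (5) and Lemma 2.1, items 2 and 3 take at most $\exp(C2^j)$ values. For item 1, (5) gives

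$$\sum_{h\in\mathcal H_\ell}|v_h|\le\sum_{h\in\mathcal H_\ell}v_h^2\le c_0^{-2}\,2^j\,2^{j-\ell+7|\ell-j|/8}.$$

Use (6) with weight $\lambda_\ell=2^{(\ell-j)/16}$ for $\ell\ge j$ and $\lambda_\ell=8^{\ell-j}$ for $\ell<j$. The weighted sum of the $|v_h|$ is at most $C2^j$. So is $\sum_\ell2^\ell\log\coth(\lambda_\ell/2)$, because the logarithm is $O(e^{-\lambda_\ell})$ for $\ell\ge j$ and $O(j-\ell)$ for $\ell<j$. There are thus at most $\exp(C2^j)$ codes.

Fix a code, and consider its members with $V_k>0$. By (2) and (7), any two of them satisfy $\|u^k-u^{k'}\|_\infty\le1/(10m)$ if $c_0$ is small. Their boxes therefore overlap in every coordinate outside $Z$, where the sides have length at least $1/(4m)$. Since the boxes are disjoint, their projections onto the coordinates in $Z$ are disjoint. These projections all lie in one box with sides at most $(1/4+1/5)/m$. Summing over the members,

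$$\sum_k\prod_{i\in Z}(mq_i^k)\le1 .$$

When $Z$ is empty, this holds because there is at most one member. Finally,

$$\prod_{i\notin Z}(mq_i^k)\le\exp\sum_{i\notin Z}(mq_i^k-1)\le e^{|Z|}\le\exp(4\cdot2^j).$$

Each code therefore carries weight at most $\exp(4\cdot2^j)$. □

## 3. KNOWN DISTRIBUTIONS

This section builds a score that detects a given cluster in expectation. Boundaries $b=(b_1<\dots<b_{m-1})$ divide $\mathbb R$ into $m$ bins. For a function $\tau$ on $\{1,\dots,m\}^\nu$, let $\tau_b$ denote $\tau$ applied to the bin indices of $\nu$ samples.

**Theorem 3.1.** *If $\nu\ge CN$, there is a function $\tau$, depending only on $D,\alpha,\nu$, such that*

$$|\tau|\le\Gamma:=(\alpha D)^{-C}\exp(CN^2/\nu)$$

*and, for every model in $\mathcal M(D,\alpha)$ and every $l$,*

$$\sum_{k=1}^K\big|\mathbb E_{p_l}\tau_{b^k}-1_{\{k=l\}}\big|\le\frac12. \tag{8}$$

*Proof.* We construct a polynomial in the bin probabilities and then estimate it without bias.

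**Step 1: a localized polynomial.** The function $g(u)=\sin(\sqrt u)/\sqrt u$ is entire. It satisfies $g(0)=1$, $|g|\le1$ on $[0,\infty)$, and $|g|\le e^{-1/6}$ on $[1,\infty)$. For a large integer $a$, define

$$G(w)=\prod_{j=0}^Lg\big(Q_j(w)/\theta_j^2\big)^{a2^j},\qquad G^*(w)=\exp\Big(-\frac a6\sum_{j:\,w\notin\mathcal E_j}2^j\Big).$$

Then $|G|\le G^*$ on $\mathbb R^m$.

Group the pairs $(k,\sigma)\ne(l,\mathbf 1)$ by the largest $j$ with $w^{k,\sigma}\notin\mathcal E_j$, which exists by Lemma 2.2(b). Group $j$ has total weight at most $\exp(C2^{j+1})$. This follows from Lemma 2.2(c) for $j<L$ and from Lemma 2.2(a) for $j=L$. We can therefore fix an absolute constant $a$ such that

$$\sum_{(k,\sigma)\ne(l,\mathbf 1)}V_kG^*(w^{k,\sigma})\le\sum_{j\ge0}e^{C2^{j+1}-a2^j/6}\le\frac18. \tag{9}$$

The same grouping, with Lemma 2.1, allows us to require also that

$$\sum_\sigma G^*(\sigma z-\mathbf 1)\le2\qquad\text{for all }z\in[0,\infty)^m. \tag{10}$$

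Since $|g(u)|\le e^{\sqrt{|u|}}$, inequality (4) gives $|G(w)|\le e^{B\|w\|}$ on $\mathbb C^m$, where $B=Cm\sqrt{J+1}\ge3m$. Let $G_d$ be the Taylor polynomial of $G$ at zero of total degree $d=\lceil7B\rceil$. Cauchy's estimate for $x\mapsto G(xw)$ on the circle $|x|=e$ yields

$$|G(w)-G_d(w)|\le e^{eB\|w\|-d}\le e^{-3m}e^{eB(\|w\|-2)}. \tag{11}$$

Define

$$\Psi(q)=\prod_{i=1}^m(mq_i)\sum_{\sigma\in\{\pm1\}^m}G_d\big(\sigma\sqrt{mq}-\mathbf 1\big).$$

The sum is even in each square root. Thus $\Psi$ is a real polynomial in $q$, of degree $r\le m+d/2\le CN$.

The pair $(l,\mathbf 1)$ contributes exactly one to $\Psi(q^l)$, and $\|w^{k,\sigma}\|\le2$ for all pairs. By (9), (11) and Lemma 2.2(a),

$$\sum_k\big|\Psi(q^k)-1_{\{k=l\}}\big|\le\frac18+(2e)^me^{-3m}\le\frac14. \tag{12}$$

**Step 2: an unbiased estimate.** We may assume $\nu\ge\max\{2r,8m\}$. Let $Y_1,\dots,Y_\nu\in\{0,1\}^m$ be the bin indicator vectors of the samples. For a probability vector $q$, put

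$$T=\sum_{s=0}^r\frac1{s!}\binom\nu s^{-1}\sum_{i_1<\dots<i_s}\nabla^s\Psi(q)[Y_{i_1}-q,\dots,Y_{i_s}-q].$$

By Taylor's formula, the mean of $T$ under any bin probabilities $\tilde q$ is $\Psi(\tilde q)$. A symmetric function of the $Y_i$ is determined by these means, so $T$ does not depend on $q$.

Under $q$, the displayed terms are orthogonal; they form Hoeffding's decomposition. Using $\operatorname{Cov}(Y_i)\preceq\operatorname{diag}(q)$ and $s!\binom\nu s\ge(\nu/2)^s$, we obtain

$$\mathbb E_qT^2\le\sum_s\frac{(2/\nu)^s}{s!}\sum_{i_1,\dots,i_s}q_{i_1}\cdots q_{i_s}\big(\partial_{i_1}\cdots\partial_{i_s}\Psi(q)\big)^2=\mathbb E\big|\Psi\big(q+\sqrt{2q/\nu}\,\zeta\big)\big|^2. \tag{13}$$

Here $\zeta$ has independent standard complex Gaussian coordinates. The equality is the classical Bargmann identity, and follows from $\mathbb E\zeta_i^s\bar\zeta_i^{s'}=s!\,1_{\{s=s'\}}$.

To bound (13), set

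$$\eta^2=\frac{2m}\nu\le\frac14,\qquad t=m\eta^2,\qquad z=\sqrt{mq},\qquad z'=\sqrt{z^2+\eta z\zeta},\qquad Z=\{i:z_i<1/2\},$$

using principal roots. The value of $\Psi$ in (13) is $\prod_i(z_i')^2\sum_\sigma G_d(\sigma z'-\mathbf 1)$. We bound the $L^4$ norm of each of these two factors.

We have $\mathbb E|z_i'|^8=z_i^8+4\eta^2z_i^6+2\eta^4z_i^4\le(z_i^2+\eta^2)^4$. Also $y\le e^{y-1}$ for all $y\ge0$, and $y\le e^{y-1-1/10}$ for $0\le y\le1/2$. Since $\sum_iz_i^2=m$,

$$\Big\|\prod_i(z_i')^2\Big\|_{L^4}\le e^{t-|Z|/10}. \tag{14}$$

**Step 3: complex perturbations of $G$.** Let $z^\circ=\mathbb Ez'$. It is real by conjugation symmetry, and it is nonnegative. Fix $\sigma$ and write

$$\sigma z'-\mathbf 1=w+\xi,\qquad w=\sigma z^\circ-\mathbf 1,\qquad\xi=\sigma(z'-z^\circ).$$

Since $|z_i'+z_i|\ge z_i$, we have $|z_i'-z_i|\le\eta|\zeta_i|$. The $\xi_i$ are therefore independent and centered, with sub-Gaussian norms at most $C\eta$ and $|\mathbb E\xi_i^2|\le\eta^2$.

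A better bound holds for $i\notin Z$. The function $\sqrt{1+x}$ differs from its cubic Taylor polynomial by at most $C|x|^4$ on all of $\mathbb C$, and $\mathbb E\zeta_i^s=0$ for $s\ge1$. Thus $z_i^\circ=z_i(1+O(\eta^4/z_i^4))$, and $|\mathbb E\xi_i^2|=|z_i^2-(z_i^\circ)^2|\le C\eta^4$. Altogether,

$$\sum_i|\mathbb E\xi_i^2|\le C\eta^2(|Z|+t). \tag{15}$$

Next, for $u\ge0$ and $v\in\mathbb C$,

$$|g(u+v)-g(u)|\le e^y-1,\qquad y=\min\big\{|v|/\sqrt u,\ \sqrt{|v|},\ |v|\big\}, \tag{16}$$

where the first entry is omitted if $u=0$. The first two entries bound $|\sqrt{u+v}-\sqrt u|$, so for them (16) follows from $g(u)=\frac12\int_{-1}^1e^{\mathrm ix\sqrt u}dx$. For the third, integration by parts gives

$$g^{(s)}(u)=\frac{(-1/4)^s}{s!}\int_0^1(1-x^2)^s\cos(x\sqrt u)\,dx,$$

so all derivatives at $u$ are bounded by one. If $|g(u)|\le\rho$ and $\rho\ge1/2$, then (16) implies $|g(u+v)|\le\rho e^{2y}$.

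Apply this to each factor of $G$, with $\rho\in\{1,e^{-1/6}\}$ and

$$u=Q_j(w)/\theta_j^2,\qquad v=\big(2\langle A_jw,\xi\rangle+Q_j(\xi)\big)/\theta_j^2 .$$

Put $e_j=A_jw/\sqrt{Q_j(w)}$, with $e_j=0$ if $w=0$. For a constant $\beta\in(0,1)$ chosen below, put $\kappa_j=\min\{\beta\nu/\gamma_j,\ m^22^{-j}\}$. If the linear term in $v$ is the larger one in modulus, then $2^jy\le4m|\langle e_j,\xi\rangle|$. Otherwise,

$$2^jy\le2\min\Big\{m\sqrt{|Q_j(\xi)|},\ m^22^{-j}|Q_j(\xi)|\Big\}\le2\kappa_j|Q_j(\xi)|+2\gamma_jt/\beta ,$$

by the arithmetic–geometric mean inequality. Consequently,

$$|G(w+\xi)|\le G^*(w)\exp\Big(\frac{C(J+1)t}\beta+8am\sum_j|\langle e_j,\xi\rangle|+4a\sum_j\kappa_j|Q_j(\xi)|\Big). \tag{17}$$

**Step 4: exponential moments.** We use the Hanson–Wright inequality [13]. If a real vector $X$ has independent centered coordinates of sub-Gaussian norm at most $\varsigma$, and $R$ is a real matrix, then

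$$\mathbb P\big(|X^{\mathsf T}RX-\mathbb EX^{\mathsf T}RX|>y\big)\le2\exp\Big(-c\min\Big\{\frac{y^2}{\varsigma^4\|R\|_F^2},\frac y{\varsigma^2\|R\|}\Big\}\Big).$$

Integration gives $\mathbb E\exp|X^{\mathsf T}RX-\mathbb EX^{\mathsf T}RX|\le C\exp(C\varsigma^4\|R\|_F^2)$ whenever $\varsigma^2\|R\|$ is below a small absolute constant.

For any choice of signs, let $\tilde e=\sum_j\pm e_j$ and $R=m^{-1}\sum_j\pm\kappa_jA_j$. For real $x$ we have $|\langle e_j,x\rangle|\le\sqrt{Q_j(x)}$, so (4) gives $\|\tilde e\|\le C\sqrt{J+1}$. By (3),

$$\|R\|\le C\beta\nu/m,\qquad\|R\|_F\le\frac Cm\sum_j\min\{\nu,m^22^{-j}\}2^{j/2}\le C\sqrt\nu .$$

Hence

$$\eta^2\sum_i\tilde e_i^2\le C(J+1)t,\qquad\eta^2\|R\|\le C\beta,\qquad\eta^4\|R\|_F^2\le Ct. \tag{18}$$

The operator norm bound with all signs positive also bounds the diagonal entries of that matrix. With (15), this gives

$$\sum_j\kappa_j|\mathbb EQ_j(\xi)|\le C\beta(|Z|+t). \tag{19}$$

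Let $X_1=\operatorname{Re}\xi$, $X_2=\operatorname{Im}\xi$ and $X_3=X_1+X_2$. Each has independent centered coordinates of sub-Gaussian norm at most $C\eta$. Moreover,

$$|\langle e_j,\xi\rangle|\le\sum_{s=1}^2|\langle e_j,X_s\rangle|,\qquad|Q_j(\xi)-\mathbb EQ_j(\xi)|\le2\sum_{s=1}^3|Q_j(X_s)-\mathbb EQ_j(X_s)|,$$

the second by polarization.

Raise (17) to the fourth power, and separate the five resulting random sums over $j$ by Hölder's inequality. Remove their absolute values using $e^{\sum_j|y_j|}\le\sum_{\pm}e^{\sum_j\pm y_j}$, which has $2^{L+1}=2m$ terms. Bound the linear terms by sub-Gaussianity and the quadratic terms by Hanson–Wright, using (18). Choose the absolute constant $\beta$ small enough that Hanson–Wright applies and that $4a$ times the right side of (19) is at most $(|Z|+t)/10$. This yields

$$\|G(\sigma z'-\mathbf 1)\|_{L^4}\le G^*(\sigma z^\circ-\mathbf 1)\,m^C\,e^{C(J+1)t+|Z|/10}. \tag{20}$$

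It remains to replace $G$ by $G_d$. We have $\|\sigma z'-\mathbf 1\|\le2+\eta\|\zeta\|$ and $4eB\eta\|\zeta\|\le m\|\zeta\|^2/2+C(J+1)t$. Also $\mathbb Ee^{m\|\zeta\|^2/2}=2^m$. By (11), the error summed over $\sigma$ has $L^4$ norm at most $2^{5m/4}e^{-3m}e^{C(J+1)t}$.

Sum (20) over $\sigma$ using (10), add this error, and combine with (13) and (14) by Cauchy–Schwarz. The factors involving $|Z|$ cancel. Since $(J+1)t\le CN^2/\nu$,

$$\sup_q\mathbb E_qT^2\le\Gamma_0:=m^C\exp(CN^2/\nu).$$

Finally, let $\tau$ be $T$ clipped to $[-4\Gamma_0/\alpha,4\Gamma_0/\alpha]$. Clipping changes each mean by at most $\alpha/4$. Since $K\le1/\alpha$, (12) implies (8). □

## 4. UNKNOWN NUMBER OF CLUSTERS

The function $\tau$ does not depend on the model, but the boundaries $b^k$ do. Algorithm 1 therefore fits the scores for all boundaries at once, in the manner of minimum-distance estimation [14].

Let $\nu=\lfloor(n-1)/2\rfloor$. From a sequence, take two disjoint blocks $\mathbf x',\mathbf x''$ of length $\nu$ and one further sample $x$. Let $\mathcal F$ consist of the functions

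$$\tau_b(\mathbf x')\qquad\text{and}\qquad\tau_b(\mathbf x')\,\tau_{b'}(\mathbf x'')\,1_{\{x\le s\}},$$

with rational $b,b',s$. Model expectations are continuous in these parameters. Bounds on differences of such expectations therefore extend to all real parameters and to $s=\infty$.

Fix a countable list of models that is dense in $\mathcal M(D,\alpha)$, for each $K$, with respect to the proportions and the KS distances. It exists because continuous c.d.f.s form a separable metric space. Expectations of $f\in\mathcal F$ depend continuously on the model, uniformly in $f$, since each $f$ is bounded by $\Gamma^2$ and uses a fixed number of bins.

---

**Algorithm 1** Cluster recovery with unknown $K$

**Input:** $\{\mathbf x_i\}_{i=1}^M$, $D$, $\alpha$, accuracy $\epsilon\in(0,1]$.
**Output:** $\hat K$ and $\{(\hat\pi_k,\hat p_k)\}_{k=1}^{\hat K}$.

1. Set $\delta=\alpha^4D\epsilon/1200$.
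2. For $f\in\mathcal F$, let $\hat f=M^{-1}\sum_if(\mathbf x_i)$.
3. Return the first listed model whose expectations satisfy $\sup_{f\in\mathcal F}|\mathbb Ef-\hat f|\le2\delta$. If there is none, return the first listed model.

---

**Theorem 4.1.** *Let $D,\alpha\in(0,1/2]$ and $n\ge CN$. For every model in $\mathcal M(D,\alpha)$, Algorithm 1 returns $\hat K=K$ and, after relabeling,*

$$d_{KS}(\hat p_k,p_k)\le\epsilon,\qquad|\hat\pi_k-\pi_k|\le\epsilon\qquad\text{for all }k,$$

*except with probability at most*

$$16(nM+1)^{120/D}\exp\Big(-M\epsilon^2(\alpha D)^Ce^{-CN^2/n}\Big). \tag{21}$$

*Proof.* We use Pollard's inequality [15, Theorem 29.1] in the following form. Suppose a class of functions takes values in an interval of length $\Lambda$ and has at most $\mathcal N$ restrictions to any $M$ points. Then its empirical means deviate uniformly by more than $\delta$ with probability at most $8\mathcal N\exp(-M\delta^2/(128\Lambda^2))$.

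For $\mathcal F$ we may take $\Lambda=2\Gamma^2$ and $\mathcal N=2(nM+1)^{2m}$, which gives (21). Outside this event, step 3 finds a model, and its expectations are within $3\delta$ of the true ones. We show that this forces the conclusion.

Use the quantiles $b^k$ of the true model to define matrices $X_{kl}=\mathbb E_{p_l}\tau_{b^k}$ and $\hat X_{kl}=\mathbb E_{\hat p_l}\tau_{b^k}$. By (8), $X$ has an inverse of $\ell_1$ operator norm at most two. Therefore

$$W=\big(X\operatorname{diag}\sqrt\pi\big)^{-1}\quad\text{satisfies}\quad\|W\|\le2\sqrt{K/\alpha}\le2/\alpha .$$

Put $U=W\hat X\operatorname{diag}\sqrt{\hat\pi}$, $\Delta(s)=\operatorname{diag}(F_k(s))$ and $\hat\Delta(s)=\operatorname{diag}(\hat F_l(s))$. The true expectations of the two types of functions in $\mathcal F$ form the vector $X\pi$ and the matrices $X\operatorname{diag}(\pi)\Delta(s)X^{\mathsf T}$. The fitted ones have the same form. With $\delta_1=12\delta/\alpha^3=\alpha D\epsilon/100$, it follows that

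$$\|U\hat\Delta(s)U^{\mathsf T}-\Delta(s)\|\le\delta_1,\qquad\|U\sqrt{\hat\pi}-\sqrt\pi\|_\infty\le\delta_1. \tag{22}$$

Taking $s=\infty$ gives $\|UU^{\mathsf T}-I\|\le\delta_1<1$, so $\hat K\ge K$. Exchanging the two models gives $\hat K=K$.

Now $U$ is square, so $\|U^{\mathsf T}U-I\|\le\delta_1$ and $\|U\|\le2$. The identity

$$U\hat\Delta-\Delta U=(U\hat\Delta U^{\mathsf T}-\Delta)U-U\hat\Delta(U^{\mathsf T}U-I)$$

then shows that

$$|U_{kl}|\,d_{KS}(p_k,\hat p_l)\le4\delta_1\qquad\text{for all }k,l. \tag{23}$$

Every row of $U$ has an entry of modulus at least $\alpha/2$. Each $p_k$ is therefore within $8\delta_1/\alpha<\min\{\epsilon,D/2\}$ of some $\hat p_l$. By separation this matching is a bijection, and we relabel it as the identity.

For $l\ne k$, (23) now gives $|U_{kl}|\le8\delta_1/D$. The off-diagonal part of each row thus has Euclidean length at most $0.08\epsilon$, and $\big||U_{kk}|-1\big|\le0.02\epsilon$. The second bound in (22) gives $|\sqrt{\hat\pi_k}-\sqrt{\pi_k}|\le0.11\epsilon$, so $|\hat\pi_k-\pi_k|\le\epsilon$. □

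## 5. CONVERSE RESULT

In this section, $D$ is below a small absolute constant and $\alpha\le\exp(-\log^2(1/D))$. Some restriction on $\alpha$ is needed, because length $2K-1$ always gives identifiability [6].

**Theorem 5.1.** *If $n\le cN$, two models in $\mathcal M(D,\alpha)$ with different numbers of clusters give the same law to a sequence. If $n\ge N$, two such models give laws within total variation $e^{-cH}$.*

*Proof.* Put $y=\min\{1/D,\log(1/\alpha)\}$ and $\ell_0=\lfloor\frac12\log_2y\rfloor$. Since $y\ge\log^2(1/D)$, we have $c(DN)^2\le\ell_0\le(DN)^2$. Let $\omega=9D$, and let $s$ be a positive multiple of $2^{\ell_0}$ satisfying

$$s\le1/(\omega\sqrt{\ell_0}). \tag{24}$$

**The distributions.** Let $I$ range over the dyadic subintervals of $[0,1)$ of lengths $2^{-\ell}$, $0\le\ell<\ell_0$. Let $h_I$ equal $1$ on the left half of $I$, $-1$ on its right half, and zero elsewhere. Put $s_I=s|I|$, so that $\sum_Is_I=s\ell_0$. For $\mathbf k$ in the grid $\mathcal G=\prod_I\{0,\dots,s_I\}$, define

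$$v=\omega\sum_I\frac{k_I}{|I|}h_I,\qquad f_{\mathbf k}(x)=\begin{cases}(1+v(x))^2/4,&0\le x<1,\\(1-v(x-1))^2/4,&1\le x<2,\\\big(1-\int_0^1v^2\big)/2,&2\le x<3.\end{cases}$$

Orthogonality and (24) give $\int v^2\le\omega^2s^2\ell_0\le1$. Hence $f_{\mathbf k}$ is a probability density on $[0,3)$.

On $[0,1)$ we have $f_{\mathbf k}(x)-f_{\mathbf k}(x+1)=v(x)$. So $\omega k_I=\int vh_I$ is a signed sum of the probabilities of four intervals. Distinct grid points therefore give distributions at KS distance at least $\omega/8>D$. Their number satisfies

$$|\mathcal G|\le(s+1)^{2^{\ell_0}-1}\le D^{1-\sqrt y}\le1/(2\alpha).$$

**The proportions.** Give $\mathbf k$ the weight $2^{1-s\ell_0}\prod_I\binom{s_I}{k_I}$. Restricting to even and to odd $\sum_Ik_I$ yields probability vectors $\mu_+$ and $\mu_-$. Let $\mathbf k^*$ be a heaviest point of $\mu_-$, and let $\mu_0$ be uniform on $\mathcal G\setminus\{\mathbf k^*\}$.

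The proportions $(\mu_++\mu_0)/2$ and $(\mu_-+\mu_0)/2$ define models with $|\mathcal G|-1$ and $|\mathcal G|$ clusters. All nonzero proportions are at least $1/(2|\mathcal G|)\ge\alpha$.

For a measurable set $\mathcal A\subset[0,3)^n$, let $\phi(\mathbf k)=\int_{\mathcal A}\prod_{i=1}^nf_{\mathbf k}(x_i)\,dx$. This is a polynomial in $\mathbf k$ of total degree at most $2n$. The probabilities of $\mathcal A$ under the two models differ by

$$2^{-s\ell_0}\Big|\Big(\prod_I\mathsf D_I^{s_I}\Big)\phi(0)\Big|, \tag{25}$$

where $\mathsf D_I$ is the forward difference in $k_I$.

**Short sequences.** Take the largest admissible $s$. It exists for small $D$ because $2^{\ell_0}\le D^{-1/2}$, and it satisfies $s\ell_0\ge\sqrt{\ell_0}/(18D)$. If $n\le cN$ with $c$ small, then $2n<s\ell_0$. In that case (25) vanishes for every $\mathcal A$.

**Longer sequences.** Let $n\ge N$, and suppose first that $1/(24n\omega^2)\ge2^{\ell_0}$. Take $s$ to be the largest multiple of $2^{\ell_0}$ not exceeding $1/(24n\omega^2)$. Then (24) holds and $s\ell_0\ge cN^2/n$.

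The mixed difference in (25) is an average of the corresponding mixed derivative over $\prod_I[0,s_I]$. Apply Cauchy's estimate with radii $s_I$. Since $s_I!\le s_I^{s_I}$, the derivative is bounded by the maximum of $|\phi|$ over complex $\mathbf k$ with $|k_I|\le2s_I$. For such $\mathbf k$,

$$\int|f_{\mathbf k}|\le1+\int|v|^2\le1+4\omega^2s^2\ell_0 .$$

Therefore (25) is at most

$$2^{-s\ell_0}\exp(4n\omega^2s^2\ell_0)\le2^{-s\ell_0}e^{s\ell_0/6}\le e^{-cN^2/n}.$$

Independently, adding a second cluster of proportion $\alpha$ to a one-cluster model changes the law by at most $\alpha$. The better of these two pairs achieves $e^{-cH}$.

If instead $1/(24n\omega^2)<2^{\ell_0}$, then $N^2/n\le C\sqrt y\log(2+y)\le C\log(1/\alpha)$. The second pair alone then achieves $e^{-cH}$. □

Combining the two directions gives the main result.

**Theorem 5.2.** *Let $D$ be below a small absolute constant, let $\alpha\le\exp(-\log^2(1/D))$, and define $N,H$ by (1).*

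*(a) If $n\le cN$, every algorithm has $P_e\ge1/2$ for every $M$.*

*(b) If $n\ge CN$, then*

$$e^{-CH}\le E^*\le e^{-cH},\qquad e^{cH}\le M^*\le e^{CH}.$$

*(c) The least $n$ for which distinct finite mixtures of continuous, $D$-separated distributions always give distinct laws to a sequence, with no restriction on $K$ or the proportions, is*

$$\Theta\Big(\frac{\sqrt{\log(1/D)}}D\Big).$$

*Proof.* Suppose two models with different $K$ give sequence laws at total variation distance $\rho$. Their data sets can be coupled to coincide with probability $(1-\rho)^M$, so $P_e\ge\frac12(1-\rho)^M$. Theorem 5.1 now gives (a) and, since $H$ is large, the converse bounds in (b).

For the other bounds in (b), use (21) with $\epsilon=1$, noting that $\log(1/D)\le\log(1/\alpha)\le H$. This gives $E^*\ge e^{-CH}$. To bound $M^*$, discard samples if necessary so that $n\le CN^2$, which changes $H$ by at most a constant. The prefactor in (21) is then at most $(M/D)^{C/D}$, and $e^{CH}$ sequences suffice.

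For (c), we have $N\le CD^{-1}\sqrt{\log(1/D)}$ for every $\alpha$. Any two finite $D$-separated mixtures lie in a common class $\mathcal M(D,\alpha)$. If they give the same law and $n\ge CN$, Theorem 4.1 with arbitrarily small $\epsilon$ shows that they coincide up to relabeling. The lower bound is Theorem 5.1 with $\alpha=e^{-1/D}$. □

Table 1 compares these results with the earlier guarantees.

**Table 1:** Comparison of sufficient sequence lengths

| Result | Assumption | Length | Guarantee |
|---|---|---|---|
| [1] | KS separation | $O(D^{-2}\log M)$ | $K$ and all labels |
| [5, 6] | at most $K$ clusters | $2K-1$, sharp | identifiability |
| Theorems 4.1, 5.2 | KS separation | $O(D^{-1}\sqrt{\log(1/D)})$, sharp | $K$, distributions and proportions |
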